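# Bilevel MPC for Linear Systems: Short Proofs of Exact Reduction under a Generic Nonsingularity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract—** In bilevel model predictive control (MPC), an upper layer chooses the references that a linear MPC tracks. Moriyasu, Amo Alonso, and Pavone showed that this problem has an exact reduction without complementarity constraints. Their result assumes that $[I-A,\,-B]$ has full row rank, that the references affect the upper layer only through the inputs, and that a certain block matrix is nonsingular. They also showed that nonsingularity holds for almost all tracking weights. In this paper, we give short, self-contained proofs of both results at full strength. For exactness, a change of coordinates turns the reduced feasible set into a diagonal, and the claim follows because each point of a set is its own nearest point. This is a modest simplification of proofs that were already brief. For genericity, the saving is substantial: one rank-one update replaces a construction with complementary subspaces and restricted inverses. The new argument also allows any prescribed positive definite input weight and gives an arbitrarily small correction of the state weight with the least possible rank.

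## I. Introduction

### A. Background

Many control systems are built in layers, with a supervisor sending references to a tracking MPC [3]. A supervisor that anticipates the optimal response of this MPC solves a *bilevel* problem [4]. Substituting the lower-level KKT conditions produces complementarity constraints [5], which are nonconvex even when each layer is convex.

For linear tracking MPC, Moriyasu, Amo Alonso, and Pavone [1] avoid these constraints. They impose the lower-level inequalities on the supervisor and require the gradient of the tracking cost to vanish. Their main theorem [1, Theorem 1] states that this reduction preserves the optimal value and returns bilevel solutions whenever a matrix $\bar\Gamma$ is nonsingular. Further arguments identify the resulting input with that of a centralized MPC under strong convexity. An extended version [2] shortens the development to a chain of set inclusions, which is the simplest earlier proof known to us. The underlying principle is *incentive controllability* [6]: a leader with enough influence on the follower's cost attains the centralized optimum. Thirugnanam and Sreenath [7, Theorem 1] prove this for convex MPC with freely chosen linear incentives.

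Steady-state references provide such freedom only when $\bar\Gamma$ is nonsingular, and the longest argument in [1] concerns this hypothesis. Appendix I of [1] proves that suitable weights exist and deduces that almost all weights are suitable. The difficult case is a plant with integrators. There, the weights are assembled from two complementary subspaces, an oblique projection, and several restricted inverses.

### B. Aims and Contributions

We aim to prove exactness, and the genericity of its hypothesis, with as little machinery as possible. The setting is that of [1]: the plant satisfies a rank condition (Assumption 1), and the upper-level cost and constraints do not involve the references directly.

- **Exactness (one change of coordinates).** For nonsingular $\bar\Gamma$, we use the unconstrained lower-level solution as the upper-level variable. The main theorem of [1] and the centralized equivalence can then be read from one line, without an optimality condition for constrained programs. The nearest-point view of MPC is classical [8], [9], and the chain of inclusions appears in [2] in the original coordinates. Our gain over [2] in this part is therefore small.
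- **Nonsingularity (one rank-one update).** If $\bar\Gamma$ is singular, adding a suitable rank-one matrix to the state weight strictly shrinks its kernel. This replaces the whole construction in [1, Appendix I], needs no separate case for integrators, and leaves the input weight unchanged. Greedy rank increase is a known technique in matrix completion [10], [11, Lemma 2.2]. Our contribution is the observation that the steady-state structure always supplies an improving step.

The move-blocking results of [1] are not revisited.

*Notation:* The symmetric, positive semidefinite, and positive definite $n\times n$ matrices form the sets $\mathbb S^n$, $\mathbb S^n_+$, and $\mathbb S^n_{++}$. We write $[v_1;\dots;v_k]$ for vertical stacking, $\otimes$ for the Kronecker product, and $\|x\|_P^2:=x^\top Px$. "Almost every" refers to Lebesgue measure on symmetric matrices.

## II. Bilevel MPC Formulation

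This section recalls the model of [1], beginning with the admissible references.

### A. Plant and Steady-State

The plant is $x_{k+1}=Ax_k+Bu_k$, where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$.

**Assumption 1.** *The rank of $S:=[I-A,\,-B]$ is $n$.*

The steady-state pairs form the space $\ker S$, whose dimension is then $m$. Let the columns of $Z=[Z_x;Z_u]\in\mathbb R^{(n+m)\times m}$ be any basis of this space.

### B. Control Problem

Fix a horizon $N\ge1$ and an initial state $x_0$, which we omit from function arguments. An input sequence $U=[u_0;\dots;u_{N-1}]$ produces the states
$$[x_1;\dots;x_N]=\bar Ax_0+\bar BU.$$
Here $\bar A=[A;\dots;A^N]$, and block $(i,j)$ of $\bar B$ is $A^{i-j}B$ for $i\ge j$ and zero otherwise. A parameter $\Theta\in\mathbb R^{Nm}$ specifies one steady-state pair per stage through $\bar Z_x:=I_N\otimes Z_x$ and $\bar Z_u:=I_N\otimes Z_u$.

For weights $\bar Q\in\mathbb S^{Nn}_+$ and $\bar R\in\mathbb S^{Nm}_{++}$, the tracking cost is
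$$F_l(U;\Theta):=\tfrac12\|\bar Ax_0+\bar BU-\bar Z_x\Theta\|_{\bar Q}^2+\tfrac12\|U-\bar Z_u\Theta\|_{\bar R}^2. \tag{1}$$
The lower-level constraint function $G_l$ is affine. The upper-level cost $F_u:\mathbb R^{Nm}\to\mathbb R$ and constraint function $G_u$ are arbitrary. Put
$$\mathcal K:=\{U\mid G_l(U)\le0\},\qquad \mathcal C:=\{U\in\mathcal K\mid G_u(U)\le0\}.$$
The lower-level and bilevel problems are
$$\mathbf P_L(\Theta):\ \min_{U\in\mathcal K}F_l(U;\Theta),$$
$$\mathbf P_1:\ \min_{\Theta,U}F_u(U)\quad\text{s.t.}\quad U\in\mathcal C,\ \ U\text{ solves }\mathbf P_L(\Theta).$$

## III. Exactness of the Reduction

In this section, we prove the main theorem. The reduction introduced in [1] and its centralized counterpart are
$$\mathbf P_2:\ \min_{\Theta,U}F_u(U)\quad\text{s.t.}\quad U\in\mathcal C,\ \ \nabla_UF_l(U;\Theta)=0,$$
$$\mathbf P_3:\ \min_{U}F_u(U)\quad\text{s.t.}\quad U\in\mathcal C.$$
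Write $\mathcal F_i$, $V_i$, and $\mathcal S_i$ for the feasible set, infimum, and set of global minimizers of $\mathbf P_i$. The sets may be empty, and the infimum may be infinite.

Define
$$H:=\bar B^\top\bar Q\bar B+\bar R\succ0,\qquad \bar\Gamma:=\bar B^\top\bar Q\bar Z_x+\bar R\bar Z_u\in\mathbb R^{Nm\times Nm},$$
$$W(\Theta):=H^{-1}(\bar\Gamma\Theta-\bar B^\top\bar Q\bar Ax_0).$$
The terms of (1) that involve $U$ are $\frac12U^\top HU-U^\top HW(\Theta)$. Hence
$$F_l(U;\Theta)=\tfrac12\|U-W(\Theta)\|_H^2+(\text{a term independent of }U). \tag{2}$$

**Assumption 2.** *$\det\bar\Gamma\ne0$.*

Equivalently, $\Theta\mapsto W(\Theta)$ is a bijection of $\mathbb R^{Nm}$. We denote its inverse by $\Theta^\star$.

**Theorem 1 (Exact reduction).** *Under Assumptions 1 and 2, for every $x_0$:*

1. *$\mathcal F_2\subseteq\mathcal F_1$;*
2. *$V_1=V_2=V_3$;*
3. *$\mathcal S_2=\{(\Theta^\star(U),U)\mid U\in\mathcal S_3\}\subseteq\mathcal S_1\subseteq\mathbb R^{Nm}\times\mathcal S_3$.*

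*Proof.* Use $(W,U)$ as coordinates in place of $(\Theta,U)$. By (2), the last constraint of $\mathbf P_2$ says that $U=W$. The last constraint of $\mathbf P_1$ says that $U$ is a point of $\mathcal K$ nearest to $W$ in $\|\cdot\|_H$. Each point of $\mathcal K$ is its own unique nearest point, so
$$\{(U,U)\mid U\in\mathcal C\}=\mathcal F_2\subseteq\mathcal F_1\subseteq\mathbb R^{Nm}\times\mathcal C. \tag{3}$$
This gives item 1. On both ends of (3), the cost takes exactly the values $F_u(\mathcal C)$, which gives item 2. Intersecting (3) with $\{F_u(U)=V_3\}$ gives item 3. ∎

Theorem 1 contains all three assertions of [1, Theorem 1], as well as [2, Theorem 1]. Its proof uses no property of $\mathcal K$ or $\mathcal C$ other than $\mathcal C\subseteq\mathcal K$. Convexity of these sets matters only when one wants a unique optimizer.

**Assumption 3 (Upper-level convexity).** *At the state $x_0$, the function $F_u$ is strongly convex, $G_u$ has real-valued convex components, and $\mathcal C\ne\emptyset$.*

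**Corollary 1 (Centralized equivalence).** *Under Assumptions 1–3, $\mathbf P_3$ has a unique solution $U^\star$, and $\mathbf P_2$ has the unique solution $(\Theta^\star(U^\star),U^\star)$. For every solution $(\Theta,U)$ of $\mathbf P_1$ or $\mathbf P_2$, the problem $\mathbf P_L(\Theta)$ returns $U=U^\star$.*

*Proof.* A real-valued strongly convex function on $\mathbb R^{Nm}$ has exactly one minimizer on a nonempty closed convex set. This applies to both $\mathbf P_3$ and $\mathbf P_L(\Theta)$. Now set $\mathcal S_3=\{U^\star\}$ in item 3 of Theorem 1. ∎

Thus, both cascades apply the same input as the centralized MPC at every state where Assumption 3 holds. Their closed-loop trajectories through such states coincide, and so do the stability properties of these trajectories. This recovers Lemma 1, Theorem 2, and Corollary 1 of [1].

**Remark 1 (Assumption 2 cannot be dropped).** If $\bar\Gamma$ is singular, the range of $W$ is a proper affine subspace. Let $\mathcal C=\mathcal K$ be a nonempty compact box disjoint from it. Then $\mathbf P_1$ is feasible, whereas $\mathbf P_2$ is not.

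## IV. Generic Nonsingularity

This section shows that Assumption 2 holds for almost all weights. We fix any $\bar R\in\mathbb S^{Nm}_{++}$ and write $\bar\Gamma(\bar Q)$ to display the dependence on the state weight.

**Lemma 1 (Rank-one improvement).** *Under Assumption 1, if $\bar\Gamma(\bar Q)$ is singular, there is $v\in\mathbb R^{Nn}$ such that*
$$\ker\bar\Gamma(\bar Q+tvv^\top)\subsetneq\ker\bar\Gamma(\bar Q)\qquad\text{for all }t>0.$$

*Proof.* Write $\bar\Gamma=\bar\Gamma(\bar Q)$, and take nonzero $a,b$ with $\bar\Gamma a=0$ and $b^\top\bar\Gamma=0$. Both $p:=\bar Z_xa$ and $q:=\bar Bb$ are nonzero:

- If $p=0$, then $\bar R\bar Z_ua=\bar\Gamma a=0$, so $\bar Z_ua=0$ as well. Since $Z$ has independent columns, $a=0$, a contradiction.
- If $q=0$, the input sequence $b=[b_0;\dots;b_{N-1}]$ holds the plant at the origin, so every $[0;b_k]$ is a steady-state pair. Hence $\bar Z_xc=0$ and $\bar Z_uc=b$ for some $c$. This gives the contradiction $0=b^\top\bar\Gamma c=b^\top\bar Rb>0$.

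Choose $v$ orthogonal to neither $p$ nor $q$. For instance, take $v=p+q$ if $p^\top q\ge0$ and $v=p-q$ otherwise. Suppose that
$$0=\bar\Gamma(\bar Q+tvv^\top)d=\bar\Gamma d+t\,(v^\top\bar Z_xd)\,\bar B^\top v. \tag{4}$$
Multiplying by $b^\top$ gives $t\,(v^\top\bar Z_xd)(q^\top v)=0$. Thus $v^\top\bar Z_xd=0$, and (4) yields $\bar\Gamma d=0$. Moreover, $d\ne a$, because $v^\top\bar Z_xa=v^\top p\neq0$. The new kernel therefore lies in the old one and omits $a$. ∎

We also use the standard fact that the zero set of a nonzero real polynomial has Lebesgue measure zero (see, e.g., [12]).

**Theorem 2 (Design and genericity).** *Under Assumption 1, the following hold.*

1. *Let $(\bar Q,\bar R)\in\mathbb S^{Nn}_+\times\mathbb S^{Nm}_{++}$ and $r:=\dim\ker\bar\Gamma$. There are arbitrarily small $E\in\mathbb S^{Nn}_+$ of rank $r$ such that $(\bar Q+E,\bar R)$ satisfies Assumption 2. No $E$ of smaller rank achieves this.*
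2. *Assumption 2 holds for almost every pair $(\bar Q,\bar R)$. For each fixed $\bar R\succ0$, it holds for almost every $\bar Q$.*

*Proof.* 1) Apply Lemma 1, with $t$ as small as desired, until the kernel is zero. This takes at most $r$ steps, so the sum $E$ of the updates has rank at most $r$. Conversely, a correction $E$ changes $\bar\Gamma$ by $\bar B^\top E\bar Z_x$, so it raises the rank by at most $\operatorname{rank}E$.

2) The determinant of $\bar\Gamma$ is a polynomial in $(\bar Q,\bar R)$. By item 1, it is not identically zero, even after any $\bar R\succ0$ is fixed. ∎

In particular, weights drawn from a distribution with a density satisfy Assumption 2 with probability one. The matrix $\bar\Gamma$ does not depend on $x_0$, $F_u$, $G_u$, or $G_l$, so such weights make the reduction exact for all of these data at once. The usual stage-wise weights are covered as well.

**Corollary 2 (Block-diagonal weights).** *Under Assumption 1, fix $R\in\mathbb S^m_{++}$ and let $\bar R=I_N\otimes R$ and $\bar Q=\operatorname{blkdiag}(Q,\dots,Q,P)$. Then Assumption 2 holds for almost every $(Q,P)\in\mathbb S^n_+\times\mathbb S^n_+$.*

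*Proof.* As observed in [1], $\bar\Gamma$ is block upper triangular, because $\bar B^\top$ is. Its diagonal blocks are $B^\top QZ_x+RZ_u$ and, in the last position, $B^\top PZ_x+RZ_u$. Apply Theorem 2 with $N=1$ to each. ∎

**Remark 2 (Comparison with the earlier proof).** The proof in [1, Appendix I] first separates plants according to whether $1$ is an eigenvalue of $A$. If it is, the proof chooses a complement of $\operatorname{im}(I-A)$ inside $\operatorname{im}B$, and then a common complement of that space and $\ker(I-A)$. It builds a feedback map from these spaces, designs $Q$ and $R$ jointly to reproduce the map, and verifies $R\succ0$. Lemma 1 needs none of these steps. The main text of [2] also derives genericity from a stage-wise existence lemma. We have not seen the appendix of [2] that proves that lemma, so this comparison is with [1] only.

## V. Worked Example

A small example, computed exactly, illustrates the failure of the reduction and its repair.

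### A. Settings

Take $N=1$ and the double integrator with
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}1/2\\1\end{bmatrix},\quad \bar Q=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}\succ0,\quad \bar R=\tfrac12.$$
Assumption 1 holds, and we may take $Z_x=[1;0]$ and $Z_u=0$. Let $x_0=[0;4]$, $\mathcal C=\mathcal K=[-1,1]$, and $F_u(U)=U^2/2$.

### B. Results

Here $\bar\Gamma=0$ and $W\equiv-2$, so the lower level returns $U=-1$ for every reference. Consequently, $V_3=0$, $V_1=1/2$, and $V_2=+\infty$. Positive definite weights alone therefore do not ensure exactness.

In Lemma 1, $a=b=1$ gives $p=[1;0]$ and $q=[1/2;1]$, and $v=[1;0]$ is orthogonal to neither. Adding $tvv^\top$ to $\bar Q$ gives
$$\bar\Gamma=\frac t2,\qquad W(\Theta)=\frac{t\Theta/2-2t-2}{1+t/4}.$$
For every $t>0$, all three optimal values are now zero, with $U^\star=0$ and $\Theta^\star(U^\star)=4+4/t$. A very small correction restores exactness, but it can require a large reference.

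## VI. Conclusions

We reproved the exact reduction of [1] under its original rank and nonsingularity assumptions, using coordinates in which the reduced feasible set is a diagonal. We also replaced the construction behind generic nonsingularity with a rank-one update. Under the rank assumption on the plant, this update shows that every positive definite input weight is admissible and determines the least rank of a state-weight correction. It does not bound the conditioning of $\bar\Gamma$, which remains a separate design question.
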